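# A short proof of strong convergence of inertial ball-relaxed CQ algorithms for the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thuy and Nghia proved the strong convergence of an inertial ball-relaxed CQ algorithm for the split feasibility problem with multiple output sets in real Hilbert spaces. Their theorem concerns consistent problems whose sets are level sets of strongly convex functions with subdifferentials bounded on bounded sets. We give a short, self-contained proof under the same assumptions on the data and the parameters. The idea is to follow the squared distance to the solution minus the decrease that the next step is guaranteed to produce. The proof needs no estimate of the distance between consecutive iterates, no auxiliary lemma on real sequences, and no distinction between the two branches of the algorithm. It also covers the half-space variants, in which the functions need only be convex.

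**Keywords.** Split feasibility problem, CQ algorithm, viscosity approximation, inertial technique, strong convergence.

**MSC (2010).** 47J25, 47J20, 65J15.

## 1. Introduction

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ be real Hilbert spaces. Given nonempty closed convex sets $\mathcal C\subseteq\mathcal H$, $\mathcal Q_j\subseteq\mathcal H_j$ and bounded linear operators $\mathcal F_j:\mathcal H\to\mathcal H_j$, the split feasibility problem with multiple output sets (SFPMOS) asks for a point of
$$\Omega=\{u\in\mathcal C\mid \mathcal F_ju\in\mathcal Q_j,\ j=1,\dots,N\}.\tag{1.1}$$
Reich et al. [13] applied Moudafi's viscosity method [12] to this problem. For a contraction $f$, that method selects the point $u^*\in\Omega$ satisfying
$$\langle (I-f)u^*,u-u^*\rangle\ge0\quad\forall u\in\Omega.\tag{1.2}$$

The case $N=1$ is the split feasibility problem of Censor and Elfving [5], for which Byrne [4] introduced the CQ algorithm. Following Fukushima [7], Yang [16] replaced the level sets in that algorithm by half-spaces containing them. López et al. [10] chose step sizes that do not involve the operator norm, and Yu et al. [18] used balls in place of half-spaces for strongly convex functions. Thuy and Nghia [14] combined these devices with an inertial step. Their main result, [14, Theorem 3.1], states that the resulting sequence $\{x^k\}$ converges strongly to $u^*$ under the assumptions recalled in Section 3.

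Write $r_k=\|x^k-u^*\|$. The analysis of such a method leads to an estimate of the form
$$r_{k+1}^2\le(1-\alpha_k)(r_k^2-D_k)+\alpha_k\tau^2r_k^2+2\alpha_k\langle f(u^*)-u^*,x^{k+1}-u^*\rangle+o(\alpha_k).\tag{1.3}$$
Here $\alpha_k$ is the viscosity weight, $\tau$ is the contraction coefficient, and $D_k\ge0$ is small only when $x^k$ is nearly feasible. The difficulty is that $D_k$ carries information about $x^k$, while the inner product involves $x^{k+1}$.

In [14] this gap is closed by proving that $x^{k+1}-x^k\to0$ along suitable subsequences. The two branches of the algorithm are treated separately, and the conclusion comes from a lemma of He and Yang [9], which plays the role of Maingé's subsequence argument [11]. Aoyama and Kohsaka [1] proved a general viscosity theorem in which the control of the displacement is a hypothesis, namely strong quasi-nonexpansiveness. Gibali et al. [8] and Barros et al. [2] analyze related iterations by first showing that the distance to the feasible set tends to zero. For this, [8] assumes a regularity condition and [2] works in $\mathbb R^n$. Neither is assumed in [14].

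Our proof avoids the gap by following
$$q_k=r_k^2-D_k$$
instead of $r_k^2$. Subtracting $D_{k+1}$ from (1.3) gives a recursion for $q_k$ in which the decrease and the inner product refer to the same point $x^{k+1}$. One weak compactness argument then reduces it to $q_{k+1}-\sigma\le(1-\alpha_k)(q_k-\sigma)$ for suitable constants $\sigma$ and large $k$. No displacement estimate or sequence lemma is needed.

The simplification lies in this choice of $q_k$, and the other ingredients are known. The computations in Claims 1 and 2 below are those of [10, 14, 16], written once for all constraints. Comparing the decrease with $\alpha_k$ times the inner product is a device we recall from work on self-adaptive split problems such as [17], and we have not traced its first use. The closing product estimate is the one behind Xu's lemma [15]. Shifts of the index have been used in [6, 8] to transfer convergence results from one anchored iteration to another.

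Section 2 lists the elementary facts we use. Section 3 states the algorithm and proves the theorem, and Section 4 derives the remaining convergence results of [14].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $\to$ for strong convergence. The metric projection $P_K$ onto a nonempty closed convex subset $K$ of a real Hilbert space is nonexpansive, and $P_Kx$ is the only point of $K$ such that
$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\quad\forall y\in K;\tag{2.1}$$
see [3]. We also use Banach's fixed point theorem and the fact that a bounded sequence in a Hilbert space has a weakly convergent subsequence.

**Definition 2.1.** Let $\beta\ge0$. A proper function $h:\mathcal H\to(-\infty,\infty]$ is *$\beta$-convex* if
$$h((1-t)x+ty)+\tfrac\beta2t(1-t)\|y-x\|^2\le(1-t)h(x)+th(y)$$
for all $x,y\in\mathcal H$ and $t\in(0,1)$. Thus $\beta=0$ means convexity, and $\beta>0$ means strong convexity with constant $\beta$.

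**Lemma 2.1.** *If $h$ is $\beta$-convex and $\xi\in\partial h(x)$, then $h(x)+\langle\xi,y-x\rangle+\frac\beta2\|y-x\|^2\le h(y)$ for all $y$.*

**Proof.** The value $h(x)$ is finite because $h$ is proper and $\partial h(x)\neq\emptyset$. Insert $h((1-t)x+ty)\ge h(x)+t\langle\xi,y-x\rangle$ in Definition 2.1, subtract $(1-t)h(x)$, divide by $t$, and let $t\downarrow0$. ∎

## 3. Main results

### 3.1. The algorithm

We regard $\mathcal C$ as one more output set by putting $\mathcal H_0=\mathcal H$, $\mathcal F_0=I$ and $\mathcal Q_0=\mathcal C$. From now on $j$ ranges over $0,\dots,N$. The assumptions are as follows.

**(A1)** $\Omega\ne\emptyset$.

**(A2)** $\mathcal Q_j=\{y\in\mathcal H_j\mid h_j(y)\le0\}$, where $h_j$ is $\beta_j$-convex for some $\beta_j\ge0$, subdifferentiable on $\mathcal H_j$, and weakly lower semicontinuous.

**(A3)** Each $\partial h_j$ is bounded on bounded sets.

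These are the assumptions of [14], where $h_0$ is called $g$, except that we also allow $\beta_j=0$.

Given $x^k$, choose $\xi_j^k\in\partial h_j(\mathcal F_jx^k)$ and define
$$\mathcal Q_{j,k}=\Big\{y\in\mathcal H_j\ \Big|\ h_j(\mathcal F_jx^k)+\langle\xi_j^k,y-\mathcal F_jx^k\rangle+\tfrac{\beta_j}2\|y-\mathcal F_jx^k\|^2\le0\Big\}.\tag{3.1}$$
This set is closed and convex, and it contains $\mathcal Q_j$ by Lemma 2.1. It is a ball if $\beta_j>0$, and a half-space or the whole space if $\beta_j=0$.

**Algorithm 3.1** (Thuy and Nghia [14]).

**Initial Step.** Take $x^0,x^1\in\mathcal H$, $\theta\in(0,1)$, $c>0$, and real sequences $\{\alpha_k\}\subset(0,1)$, $\{\rho_k\}\subset(0,2)$, $\{e_k\}\subset(0,c]$ and $\{\eta_k\}$ with
$$\alpha_k\to0,\qquad\sum_k\alpha_k=\infty,\qquad\eta_k/\alpha_k\to0.$$

**Iterative Step.** For $k\ge1$, proceed as follows.

*Step 1.* Put $w^k=x^k+\theta_k(x^k-x^{k-1})$, where $\theta_k=\min\{\eta_k/\|x^k-x^{k-1}\|,\theta\}$ if $x^k\ne x^{k-1}$, and $\theta_k=\theta$ otherwise.

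*Step 2.* Put $v_j^k=P_{\mathcal Q_{j,k}}\mathcal F_jw^k$ and $L_k=\max_{0\le j\le N}\|\mathcal F_jw^k-v_j^k\|$. Let $j_k$ be any index attaining the maximum.

*Step 3.* Put
$$d^k=\mathcal F_{j_k}^*(\mathcal F_{j_k}w^k-v_{j_k}^k),\qquad\gamma_k=\frac{\rho_kL_k^2}{\|d^k\|^2+e_k},\qquad z^k=w^k-\gamma_kd^k.$$

*Step 4.* Put $p^k=P_{\mathcal Q_{0,k}}z^k$ and $x^{k+1}=\alpha_kf(x^k)+(1-\alpha_k)p^k$.

**Remark 3.1.** When every $\beta_j$ is positive, this is exactly [14, Algorithm 3.1]. The two branches in Step 4 of that algorithm are $j_k=0$ and $j_k\ge1$. The only property of the inertial step that we use is
$$\|w^k-x^k\|\le|\eta_k|.\tag{3.2}$$

### 3.2. Convergence analysis

**Theorem 3.1.** *Suppose that* (A1)–(A3) *hold, that $\kappa:=\inf_k\rho_k(2-\rho_k)>0$, and that $f:\mathcal H\to\mathcal H$ is a contraction with coefficient $\tau\in[0,1)$. Then* (1.2) *has a unique solution $u^*\in\Omega$, and the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to $u^*$.*

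**Proof.** The set $\Omega$ is nonempty, closed and convex. By (2.1), the solutions of (1.2) are the fixed points of the contraction $P_\Omega f$, so there is exactly one, $u^*$. Put
$$a=f(u^*)-u^*,\qquad r_k=\|x^k-u^*\|,\qquad D_k=(2-\rho_k)\gamma_kL_k^2\ge0.$$
Step 4 can be written as
$$x^{k+1}-u^*-\alpha_ka=(1-\alpha_k)(p^k-u^*)+\alpha_k\big(f(x^k)-f(u^*)\big).\tag{3.3}$$

**Claim 1.** *The sequence $\{x^k\}$ is bounded, and*
$$\|p^k-u^*\|^2\le(r_k+|\eta_k|)^2-D_k.\tag{3.4}$$

Let $j=j_k$. Since $\mathcal F_ju^*\in\mathcal Q_{j,k}$, (2.1) gives
$$\langle d^k,w^k-u^*\rangle=L_k^2+\langle\mathcal F_jw^k-v_j^k,\,v_j^k-\mathcal F_ju^*\rangle\ge L_k^2.$$
Moreover, $u^*\in\mathcal Q_{0,k}$ and $\gamma_k\|d^k\|^2\le\rho_kL_k^2$. Hence
$$\|p^k-u^*\|^2\le\|z^k-u^*\|^2\le\|w^k-u^*\|^2-2\gamma_kL_k^2+\rho_k\gamma_kL_k^2,$$
and (3.4) follows from (3.2). Now let $M=(\|a\|+\sup_k|\eta_k|/\alpha_k)/(1-\tau)$. By (3.3) and (3.4),
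$$r_{k+1}\le(1-\alpha_k)r_k+|\eta_k|+\alpha_k\tau r_k+\alpha_k\|a\|\le\big(1-(1-\tau)\alpha_k\big)r_k+(1-\tau)\alpha_kM.$$
By induction, $r_k\le\max\{r_1,M\}$.

**Claim 2.** *If $D_k\to0$ and $x^k\rightharpoonup\widehat u$ along a subsequence, then $\widehat u\in\Omega$.*

Let $\Lambda=\max_j\|\mathcal F_j\|$. Since $\|d^k\|\le\Lambda L_k$,
$$D_k\ge\rho_k(2-\rho_k)\frac{L_k^4}{\Lambda^2L_k^2+c}.\tag{3.5}$$
The fraction is a strictly increasing function of $L_k\geq 0$ and $\kappa>0$, so $L_k\to0$ along the subsequence. For every $j$, the inclusion $v_j^k\in\mathcal Q_{j,k}$ and (3.2) give
$$h_j(\mathcal F_jx^k)\le\langle\xi_j^k,\mathcal F_jx^k-v_j^k\rangle\le\|\xi_j^k\|\,(\Lambda|\eta_k|+L_k).$$
The $\xi_j^k$ are bounded by (A3) and Claim 1, so the right side tends to $0$ along the subsequence. As $\mathcal F_jx^k\rightharpoonup\mathcal F_j\widehat u$ along it, weak lower semicontinuity yields $h_j(\mathcal F_j\widehat u)\le0$. Thus $\widehat u\in\Omega$.

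**Claim 3.** *The number $S:=\limsup_k r_k^2$ is zero.*

Put $q_k=r_k^2-D_k$. By Claim 1,
$$0\le\|p^k-u^*\|^2\le q_k+\alpha_k\varepsilon_k,\qquad\text{where }\varepsilon_k:=(2r_k+|\eta_k|)\frac{|\eta_k|}{\alpha_k}\to0.$$
Since also $q_k\le r_k^2$, the sequence $\{q_k\}$ is bounded. Apply the inequality $\|x\|^2\le\|x-y\|^2+2\langle y,x\rangle$ with $x=x^{k+1}-u^*$ and $y=\alpha_ka$. By (3.3) and the convexity of $\|\cdot\|^2$, we obtain
$$q_{k+1}+D_{k+1}=r_{k+1}^2\le(1-\alpha_k)q_k+\alpha_kb_k,\tag{3.6}$$
where
$$b_k:=\tau^2r_k^2+2\langle a,x^{k+1}-u^*\rangle+\varepsilon_k$$
is bounded. Since $\alpha_k\to0$, (3.6) gives $S\le\limsup_kq_k$.

Fix $\sigma>\tau^2S$. We show that
$$\alpha_k(b_k-\sigma)\le D_{k+1}\quad\text{for all large }k.\tag{3.7}$$
Otherwise $0\le D_{k+1}<\alpha_k(b_k-\sigma)$ along a subsequence, on which we may assume that $x^{k+1}\rightharpoonup\widehat u$. Along this subsequence $b_k>\sigma$ and $D_{k+1}\to0$. Claim 2 gives $\widehat u\in\Omega$, and then the definition of $b_k$ and (1.2) give
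$$\sigma\le\tau^2S+2\langle a,\widehat u-u^*\rangle\le\tau^2S,$$
a contradiction.

By (3.6) and (3.7),
$$q_{k+1}-\sigma\le(1-\alpha_k)(q_k-\sigma)$$
for all $k$ from some index $m$ on. Therefore
$$q_{k+1}-\sigma\le(q_m-\sigma)\prod_{i=m}^k(1-\alpha_i),$$
and the product tends to $0$ because $\sum_i\alpha_i=\infty$. Thus $S\le\limsup_kq_k\le\sigma$. Letting $\sigma\downarrow\tau^2S$ gives $S\le\tau^2S$, so $S=0$ and $x^k\to u^*$. ∎

**Remark 3.2.** The proof shows that two features of the theorem can be relaxed, with the other assumptions unchanged.

1. The projection in Step 4 enters only through $\|p^k-u^*\|\le\|z^k-u^*\|$. It may therefore be omitted by taking $p^k=z^k$.
2. The condition $\kappa>0$ is used only to deduce $L_k\to0$ from (3.5), and Claim 2 is applied only to indices with $D_k=O(\alpha_{k-1})$. Hence it suffices to assume that $\alpha_{k-1}/\big(\rho_k(2-\rho_k)\big)\to0$.

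## 4. Corollaries

A strongly convex function is also $0$-convex, so each constraint may be relaxed by a ball or by a half-space independently of the others.

**Corollary 4.1** ([14, Theorems 3.1–3.3]). *Under the hypotheses of Theorem 3.1, the iterates converge strongly to the solution of* (1.2) *in each of the following cases:*

1. *all $\beta_j>0$, and balls are used for all the sets;*
2. *$\beta_0>0$, a ball is used for $\mathcal C$, and half-spaces are used for $\mathcal Q_1,\dots,\mathcal Q_N$;*
3. *$\beta_1,\dots,\beta_N>0$, a half-space is used for $\mathcal C$, and balls are used for $\mathcal Q_1,\dots,\mathcal Q_N$.*

**Proof.** Apply Theorem 3.1, taking $\beta_j=0$ in (3.1) for each set that is relaxed by a half-space. The three cases are Algorithms 3.1, 3.2 and 3.3 of [14], respectively. ∎

Taking $N=1$ gives the results for the split feasibility problem.

**Corollary 4.2** ([14, Corollaries 4.1–4.3]). *Let $N=1$ and let the hypotheses of Theorem 3.1 hold. In each case of Corollary 4.1, the iterates converge strongly to the unique solution of* (1.2) *on $\Omega=\{u\in\mathcal C\mid\mathcal F_1u\in\mathcal Q_1\}$.*

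## 5. Conclusion

Under the assumptions of Thuy and Nghia, the strong convergence of their algorithms follows from one decrease estimate, one feasibility estimate, and the recursion (3.6). Working with $r_k^2-D_k$ places the feasibility information at the iterate where it is needed, so consecutive iterates never have to be compared.

## References

[1] K. Aoyama and F. Kohsaka, *Viscosity approximation process for a sequence of quasinonexpansive mappings*, Fixed Point Theory Appl., 2014, 2014:17.

[2] P. Barros, R. Behling, V. Guigues and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, 2026, arXiv:2601.14451.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[4] C. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Probl., 2002, 18, 441–453.

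[5] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, 1994, 8, 221–239.

[6] H. Cheval, U. Kohlenbach and L. Leuştean, *On modified Halpern and Tikhonov–Mann iterations*, 2022, arXiv:2203.11003.

[7] M. Fukushima, *A relaxed projection method for variational inequalities*, Math. Program., 1986, 35, 58–70.

[8] A. Gibali, S. Reich and R. Zalas, *Outer approximation methods for solving variational inequalities in Hilbert space*, 2017, arXiv:1702.00812.

[9] S. He and C. Yang, *Solving the variational inequality problem defined on intersection of finite level sets*, Abstr. Appl. Anal., 2013, Article ID 942315.

[10] G. López, V. Martín-Márquez, F. Wang and H. K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Probl., 2012, 28, 085004.

[11] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., 2008, 16, 899–912.

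[12] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., 2000, 241, 46–55.

[13] S. Reich, M. T. Truong and T. N. H. Mai, *The split feasibility problem with multiple output sets in Hilbert spaces*, Optim. Lett., 2020, 14, 2335–2353.

[14] N. T. T. Thuy and N. T. Nghia, *Some novel inertial ball-relaxed CQ algorithms for solving the split feasibility problem with multiple output sets*, J. Appl. Anal. Comput., 2024, 14(3), 1485–1507.

[15] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., 2002, 66, 240–256.

[16] Q. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Probl., 2004, 20, 1261–1266.

[17] Y. Yao, Y.-C. Liou and M. Postolache, *Self-adaptive algorithms for the split problem of the demicontractive operators*, Optimization, 2018, 67, 1309–1319.

[18] H. Yu, W. R. Zhan and F. H. Wang, *The ball-relaxed CQ algorithms for the split feasibility problem*, Optimization, 2018, 67, 1687–1699.
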